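# Singular Arcs in a Minmax Control Problem

Claude

*Autonomous unpublished manuscript*

The paper concerns open-loop minmax control of a smooth system which is affine in the control and in a bounded measurable disturbance. The Goh and Kelley conditions fail for such problems. We prove that an isoperimetric inequality is necessary in their place. On singular arcs involving finitely many worst cases and an injective matrix of mixed brackets, the strict inequality makes all short pieces optimal. For one nondegenerate worst case which is singular on the whole interval, with the same injectivity and commuting disturbance fields, we obtain second order conditions without a gap.

## 1. Introduction

A controller chooses a function of time. An opponent who knows this function then chooses a time-varying disturbance so as to maximize the cost. Kaśkosz [10] gave a first order necessary condition for this problem. Her examples show that the condition can hold for every control, and that familiar forms of the maximum principle do not carry over.

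If the system is affine in the control, first order conditions cannot distinguish a minimum from a maximum on intervals where the control is interior to its constraint set. In ordinary optimal control one turns there to the conditions of Goh and Kelley. Both are false for minmax problems. They come from fast oscillations of the control, and a disturbance which is itself singular can oscillate in resonance with them. We determine what takes their place for systems affine in both inputs.

* **Theorem 1** is a necessary condition, valid for a Lipschitz cost and any set of worst cases. The area enclosed by a loop of the control, measured by the Goh form, is bounded by what the disturbance can gain along the loop. The condition holds pointwise with one multiplier when the worst cases form a compact subset of $L^1$.
* **Theorem 2** shows that this inequality is the whole local obstruction, apart from the case of equality, on arcs with finitely many worst cases and injective mixed brackets. If it is strict, short pieces of the arc are optimal against all variations supported in them. In particular no Kelley condition is required.
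* **Theorem 3** treats one totally singular worst case, with injective mixed brackets and commuting disturbance fields. Its sufficient conditions differ from its necessary ones only by strictness, provided the worst case is unique and nondegenerate. They contain two boundary terms which the usual second variation misses.

Theorems 2 and 3 assume a smooth cost.

## 2. Problem Formulation

Consider the system
$$\dot x=f(t,x)+F(x)u(t)+G(x)v(t),\qquad x(0)=x_0,\qquad t\in[0,1],\tag{2.1}$$
where $x\in R^m$. The control $u$ and the disturbance $v$ are measurable, with values in $U$ and $V$. We assume:

(A₁) $U\subset R^p$ and $V\subset R^q$ are compact and convex, with nonempty interiors.

(A₂) $F,G$ are smooth. The field $f$ is measurable in $t$ and smooth in $x$, and it is locally bounded together with all its $x$-derivatives, uniformly in $t$. The trajectories of (2.1) stay in a bounded set.

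(A₃) The cost $h:R^m\to R$ is locally Lipschitz.

After a change outside a large ball, the fields have compact support. Put
$$J(u,v)=h(x_{u,v}(1)),\qquad I(u)=\sup_vJ(u,v),\qquad \|u\|_w=\max_t\Big|\int_0^tu\Big|.$$
On bounded subsets of $L^\infty$ the norm $\|\cdot\|_w$ defines the weak topology. We call $u_*$ a *local minmax control* if $I(u)\ge I(u_*)$ for all controls with $\|u-u_*\|_w$ small enough.

Write $X_t=f(t,\cdot)+Fu(t)+Gv(t)$. An adjoint function along $x$ is a solution of $\dot\psi=-X_t'(x)^T\psi$. For uniformly bounded inputs and bounded $\psi(1)$, integration by parts and Gronwall's inequality give
$$\begin{aligned}\|\tilde x-x\|_\infty&\le C\big(|\tilde x(0)-x(0)|+\|\tilde u-u\|_w+\|\tilde v-v\|_w\big),\\ \|\tilde\psi-\psi\|_\infty&\le C\big(|\tilde\psi(1)-\psi(1)|+\|\tilde x-x\|_\infty+\|\tilde u-u\|_w+\|\tilde v-v\|_w\big).\end{aligned}\tag{2.2}$$
Hence $I$ is weakly continuous. For a fixed $u_*$ the set of *worst cases*
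$$M=\{v:J(u_*,v)=I(u_*)\}$$
is nonempty and weakly compact.

Let $[X,Y]=Y'X-X'Y$, so that $\frac d{dt}\psi\cdot Y(x)=\psi\cdot[X_t,Y](x)$. Along a pair $(x,\psi)$ define the switching function, the Goh form and the matrix of mixed brackets by
$$s(t)=F(x)^T\psi,\qquad A(t)(a,a')=\psi\cdot[Fa,Fa'],\qquad B(t)a\cdot b=\psi\cdot[Fa,Gb],$$
where $a,a'\in R^p$ and $b\in R^q$. They are Lipschitz in $t$, and
$$-\dot s\cdot a=\psi\cdot[Fa,f+Fu]+Ba\cdot v.\tag{2.3}$$

Suppose there is no disturbance and an optimal control is interior to $U$. Then Goh's condition [7] says that $A=0$. For $p=1$, Kelley's condition [11] says that $\psi\cdot[F,[F,X_t]]\ge0$. See also [1]. Second order conditions without a gap for such problems were developed by Dmitruk [5], and bang-singular controls are treated in [2]. Dmitruk's conditions for a Pontryagin minimum involve closed curves with velocities restricted by $U$. This is the closest relative of our inequality, but it arises at the next order and supplements Goh's condition.

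First order minmax conditions with a measure on the worst cases are due to Warga [16, Chapters IX and X]; see Palladino [13] for nonsmooth data and Vinter [14] for uncertain parameters. Jing [9] obtained second order conditions for stochastic problems with an uncertain parameter. A parameter cannot respond to an oscillation, so the effect studied here is absent there. We know of no earlier analogue of the Goh condition for minmax problems with time-varying disturbances.

We borrow Goh's change of variables and the generation of brackets by oscillations [12]. We also borrow two ideas from the theory of strong minimizers [3], [8]: splitting a variation into a weak part and an oscillating part, and imposing a separate condition at the boundary.

## 3. The main theorem

Fix a control $u_*$ and let
$$P=\{(v,\zeta):v\in M,\ \zeta\in\partial h(x_{u_*,v}(1))\},$$
where $\partial h$ is Clarke's generalized gradient. With the weak topology on $M$, this is a compact metrizable space. For $\omega=(v,\zeta)$ let $s_\omega,A_\omega,B_\omega$ be computed along $x_{u_*,v}$ with $\psi(1)=\zeta$. We represent $v$ by its Lebesgue limits, which makes $v(t)$ jointly Borel in $(t,v)$.

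A *multiplier* is a probability measure $\Lambda$ on $P$ such that $S=\int s_\omega\,d\Lambda$ satisfies
$$S(t)\cdot(u-u_*(t))\ge0\quad\text{for all }u\in U\text{ and a.e. }t.\tag{3.1}$$
For (2.1), the existence of a multiplier implies the condition of [10].

A *loop* is a Lipschitz function $w:R\to R^p$ of period one, and $\oint$ denotes integration over a period. The loop *fits at* $t$ if $u_*(t)+\dot w(\tau)\in U$ for a.e. $\tau$. Let $E(w)$ be the set of such $t$.

Let $H_K$ denote the support function of a set $K$. For $v\in V$ and a continuous periodic function $y$ with values in $R^q$ put
$$D_v(y)=\max\Big\{\oint y\cdot(z-v):\ z(\tau)\in V,\ \oint z=v\Big\}=\inf_{c\in R^q}\oint H_{V-v}(y-c).\tag{3.2}$$
The maximum is concave and upper semicontinuous in $v$, and the second equality is its Fenchel representation. The function $D_v$ is Lipschitz in $L^1$, uniformly in $v$, and is unchanged when a constant is added to $y$. It vanishes if $v$ is an extreme point of $V$. Finally let
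$$\Gamma_\omega(t,w)=\frac12\oint A_\omega(t)(w,\dot w)+D_{v(t)}\big(B_\omega(t)w\big).$$
The first term is the signed area of the loop. The second is the largest gain available to a disturbance oscillating about the mean value $v(t)$. Neither changes when the loop is translated.

**THEOREM 1.** *Assume (A₁)–(A₃), and let $u_*$ be a local minmax control.*

(a) *For any loops $w_1,\dots,w_k$ and disjoint measurable sets $E_i\subset E(w_i)$ there is a multiplier $\Lambda$ such that*
$$\sum_i\int_{E_i}\int_P\Gamma_\omega(t,w_i)\,d\Lambda\,dt\ge0.$$

(b) *If $M$ is compact in $L^1$, in particular if it is finite, there is one multiplier $\Lambda$ such that for every loop $w$*
$$\int_P\Gamma_\omega(t,w)\,d\Lambda\ge0\quad\text{for a.e. }t\in E(w).\tag{3.3}$$

Goh's condition survives, on average, wherever the disturbance cannot respond.

**COROLLARY 1.** *In case* (b), *for a.e. $t$ with $u_*(t)\in\operatorname{int}U$, the form $\int A_\omega(t)\,d\Lambda$ vanishes on the subspace $\{a:B_\omega(t)a=0\ \Lambda\text{-a.e.}\}$. If every worst case takes its values a.e. at extreme points of $V$, then* (b) *applies and the form vanishes on all of $R^p$ for a.e. such $t$.*

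## 4. Proof of Theorem 1

Denote by $e^Y$ the time-one map of a vector field $Y$.

**LEMMA 1.** *Let $x$ be a trajectory with bounded inputs $u,v$ and any initial point, and let $\psi$ be an adjoint function. Let $a$ be Lipschitz with $|a|\le1$. Let $\tilde x$ correspond to the inputs $u+\dot a,v$ and start at $e^{Fa(0)}x(0)$. Then $y(t)=e^{-Fa(t)}\tilde x(t)$ satisfies $\|y-x\|_\infty\le C\|a\|_1$ and*
$$\psi(1)\cdot(y(1)-x(1))=\int_0^1\Big(-\dot s\cdot a+\tfrac12A(a,\dot a)\Big)dt+O(\|a\|_2^2).$$
*The constants depend only on the system and on bounds for $u,v,\dot a,\psi(1)$. The same holds with $(F,u)$ and $(G,v)$ interchanged.*

*Proof.* Put $\Psi(a,y)=e^{Fa}y=y+Fa+\frac12(Fa)'Fa+O(|a|^3)$. Then
$$\dot y=\Psi_y^{-1}\big(X_t(\Psi)+(F(\Psi)-\Psi_a)\dot a\big)=X_t(y)+Z(t,y),$$
where
$$Z=[Fa,X_t]+\tfrac12[Fa,F\dot a]+O(|a|^2),\qquad |Z|+|Z_y|\le C|a|.$$
Since $y(0)=x(0)$, Gronwall's inequality gives the first assertion. Moreover
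$$\frac d{dt}\,\psi\cdot(y-x)=\psi\cdot Z(t,x)+O\big(|y-x|^2+|a||y-x|\big),$$
and integration gives the second. ∎

**LEMMA 2.** *Let $w_i$ be finitely many loops with $w_i(0)=0$ and means $\bar w_i$, and let $E_i\subset E(w_i)$ be disjoint measurable sets. Let $u^1$ be a control and $K\ge0$. The function*
$$\Phi(\omega)=K\int_0^1s_\omega\cdot(u^1-u_*)\,dt+\sum_i\int_{E_i}\big(\Gamma_\omega(t,w_i)-\dot s_\omega\cdot\bar w_i\big)dt\tag{4.1}$$
*is bounded and upper semicontinuous on $P$. There are controls $u_n$ with $\|u_n-u_*\|_w\to0$ and*
$$\limsup_n\ n\big(I(u_n)-I(u_*)\big)\le\max_P\Phi.$$

*Proof.* By (2.2), the functions $s_\omega,A_\omega,B_\omega$ depend continuously on $\omega$ in the uniform norm. By (2.3), $\dot s_\omega$ is affine in $v$. The integral of a bounded, concave, upper semicontinuous function of $v(t)$ is weakly upper semicontinuous. This proves the first assertion.

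Divide $[0,1]$ into cells $\Delta$ of length $1/n$. If $\ell=|\Delta\cap E_i|>1/(2n)$ for some $i$, put
$$a_n(t)=\ell\,w_i\big(\ell^{-1}|E_i\cap\Delta\cap[0,t]|\big),\qquad t\in\Delta.$$
On the other cells put $a_n=0$. Then $a_n=O(1/n)$, it vanishes at the ends of the cells, and $u_*+\dot a_n$ is a control. By Lebesgue's density theorem,
$$na_n(t)-\sum_i1_{E_i}(t)\,w_i(nt)\to0\quad\text{boundedly and a.e.}\tag{4.2}$$
Define
$$u_n=(1-K/n)(u_*+\dot a_n)+(K/n)u^1,$$
and let $v_n$ maximize $J(u_n,\cdot)$. By the mean value theorem for generalized gradients [4, Theorem 2.3.7],
$$I(u_n)-I(u_*)\le J(u_n,v_n)-J(u_*,v_n)=\zeta_n\cdot\big(x_{u_n,v_n}(1)-x_{u_*,v_n}(1)\big),$$
where $\zeta_n$ is a generalized gradient at an intermediate point. Pass to a subsequence which realizes the upper limit and along which $(v_n,\zeta_n)\to\omega=(v,\zeta)$. Continuity of $I$ and $J$, and closedness of $\partial h$, give $\omega\in P$.Let $s_n,A_n$ be computed along $x_{u_*,v_n}$ with terminal covector $\zeta_n$. Apply Lemma 1 to the primitive of $u_n-u_*$, and integrate by parts in the terms containing $K$. We obtain
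$$n\big(I(u_n)-I(u_*)\big)\le K\int s_n\cdot(u^1-u_*)-n\int\dot s_n\cdot a_n+\frac n2\int A_n(a_n,\dot a_n)+O(1/n).\tag{4.3}$$
The first term converges to the first term of (4.1). In the third we freeze $A_n$ on each cell. A cell contributes $\frac n2\ell^2\oint A_n(w_i,\dot w_i)+O(n^{-2})$. So this term tends to $\sum_i\int_{E_i}\frac12\oint A_\omega(w_i,\dot w_i)$.

For the second term put $z_n(t,\tau)=v_n((\lfloor nt\rfloor+\tau)/n)$. We may assume that $z_n\to z$ weakly in $L^2([0,1]^2)$. Then $z\in V$ and $\oint z(t,\cdot)=v(t)$ a.e. By (2.3) and (4.2), the second term tends to
$$\sum_i\int_{E_i}\Big(-\dot s_\omega\cdot\bar w_i+\oint B_\omega w_i\cdot\big(z(t,\cdot)-v(t)\big)\Big)dt.$$
Here bounded measurable coefficients are handled by approximating them in $L^1$ by continuous ones. The inner integral is at most $D_{v(t)}(B_\omega w_i)$. Thus the right side of (4.3) has limit at most $\Phi(\omega)$. ∎

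*Proof of Theorem 1.* We use the following consequence of Fan's minimax theorem [6]. If every member $\Phi$ of a convex family of bounded upper semicontinuous functions on $P$ has $\max\Phi\ge0$, then some probability $\Lambda$ satisfies $\int\Phi\,d\Lambda\ge0$ for all of them.

(a) Translate the loops so that $w_i(0)=0$. The functions (4.1), as $K$ and $u^1$ vary, form such a family by Lemma 2. Letting $K\to\infty$ gives (3.1).

For a.e. $t\in E_i$, the function $\tau\mapsto S(t)\cdot\dot w_i(\tau)$ is nonnegative and has mean zero. So it vanishes, and $S(t)\cdot\bar w_i=0$. Since $S$ is Lipschitz, $\dot S\cdot\bar w_i=0$ a.e. on $E_i$. The inequality for $K=0$ is now the assertion.

(b) Allow the sets $E_i$ to overlap, and multiply the $i$-th integral in (4.1) by $\pi_i\ge0$, where $\sum\pi_i\le1$. All functions obtained in this way form a convex family. We check that each has a nonnegative maximum.

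Choose disjoint intervals of lengths $\pi_i$ in $[0,1)$. Let $E_i^N$ consist of those $t\in E_i$ for which the fractional part of $Nt$ lies in the $i$-th interval. These sets are disjoint, and $1_{E_i^N}\to\pi_i1_{E_i}$ weakly. By Lemma 2, the corresponding function (4.1) is nonnegative at some $\omega_N$.

By compactness in $L^1$, along a subsequence $\omega_N\to\omega$ and the disturbances converge a.e. Upper semicontinuity of $D$ shows that the positive part of
$$\big(\Gamma_{\omega_N}(\cdot,w_i)-\dot s_{\omega_N}\cdot\bar w_i\big)-\big(\Gamma_\omega(\cdot,w_i)-\dot s_\omega\cdot\bar w_i\big)$$
tends to zero in $L^1$. Hence the weighted function is nonnegative at $\omega$.

Fan's theorem now gives one $\Lambda$ for the whole family. As in (a), it is a multiplier, and $\int_E\int\Gamma_\omega(t,w)\,d\Lambda\,dt\ge0$ for every measurable $E\subset E(w)$. This is (3.3). ∎

*Remark 1.* The controls $u_n$ differ from $u_*$ only on $\bigcup E_i\cup\{u^1\ne u_*\}$. So if $u_*$ is minimal only among controls equal to it outside an interval, Theorem 1 and (3.1) hold with $t$ restricted to that interval.

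*Proof of Corollary 1.* If $u_*(t)$ is interior, every loop fitting at $t$ is a $W^{1,1}$ limit of fitting polygonal loops with rational data. So for such $t$ the null set in (3.3) can be chosen independently of $w$. Apply (3.3) to small planar loops on which the $D$ terms vanish, with both orientations. For the last assertion, recall that a sequence of $V$-valued functions which converges weakly to an extreme-valued function converges in $L^1$ [15]. ∎

## 5. Sufficiency on short arcs

From now on $h$ is smooth, so that $P$ is identified with $M$. Let $v_1,\dots,v_k\in M$, and let $\Lambda=\sum\Lambda_j\delta_{v_j}$ be a probability measure with all $\Lambda_j>0$. We call a compact interval $T$ a *doubly singular arc* if:

(S₁) $u_*$ is continuous on $T$ with values in $\operatorname{int}U$, and $\sum\Lambda_js_j=0$ on $T$.

(S₂) Each $v_j$ is either continuous on $T$ with values in $\operatorname{int}V$, in which case we call it *free*, or takes its values at extreme points of $V$ on $T$.

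(S₃) For each $t\in T$, the matrices $B_j(t)$ of the free disturbances have no common nonzero null vector.

For scalar inputs, (S₃) says that $\psi\cdot[F,G]\ne0$ for some free worst case. Define the *isoperimetric ratio*
$$\lambda(t)=\sup_w\ \frac{-\frac12\sum_j\Lambda_j\oint A_j(t)(w,\dot w)}{\sum_j\Lambda_jD_{v_j(t)}(B_j(t)w)},$$
where $w$ runs over the nonconstant loops fitting at $t$. The inequality in (3.3) holds for all these loops exactly when $\lambda(t)\le1$. If $p=1$, then $\lambda=0$.

**THEOREM 2.** *Assume (A₁), (A₂), let $h$ be smooth, and let $t_0$ be an interior point of a doubly singular arc.*

(a) *If $\lambda(t_0)<1$, there are $\delta,\gamma>0$ such that*
$$I(u)\ge I(u_*)+\gamma\|u-u_*\|_w^2$$
*for every control $u$ equal to $u_*$ outside $[t_0-\delta,t_0+\delta]$.*

(b) *Let $\lambda(t_0)>1$ and $M=\{v_1,\dots,v_k\}$. Suppose that $\Lambda$ is the only probability on $M$ whose function $S$ vanishes near $t_0$, which is automatic for $k=1$. Then for every $\delta>0$ some control equal to $u_*$ outside $[t_0-\delta,t_0+\delta]$ has $I(u)<I(u_*)$.*

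*Proof of* (b). Otherwise Remark 1 gives a multiplier on a small interval about $t_0$. By (3.1) its function $S$ vanishes there, so it equals $\Lambda$. Take a loop violating (3.3) at $t_0$ and multiply it by a factor slightly less than one. The new loop fits, and violates (3.3), for all $t$ near $t_0$. This is a contradiction. ∎

For (a) we first reduce to one worst case. Take $k$ copies of (2.1), with a common control and the cost $\sum\Lambda_jh(x_j(1))$. Give the free copies independent disturbances. In the other copies fix the disturbance at $v_j$ and include it in the drift.

The new functional $I$ is no larger than the old one, and they agree at $u_*$. The new Goh form is $\sum\Lambda_jA_j$. The new mixed matrix is the column of the free $\Lambda_jB_j$, and it is injective. The ratio $\lambda$ is unchanged.

We may also fix both inputs outside any subinterval of $T$. This replaces $h$ by its composition with a smooth flow. It again can only decrease $I$, and it preserves $I(u_*)$. The length of the subinterval plays no role, and we denote it by $[0,1]$.

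Thus we work in the following situation, which is also that of Section 6:

(S) $v_*\in M$; the functions $u_*,v_*$ are continuous on $[0,1]$ with values in $\operatorname{int}U$, $\operatorname{int}V$; and $s\equiv0$, while $B(t)$ is injective for all $t$.

Write $J_*=I(u_*)$ and $H_t=H_{V-v_*(t)}$. Since $v_*$ is an interior maximizer, $G^T\psi\equiv0$. Also
$$\psi\cdot[Gb,Gb']\equiv0\qquad(b,b'\in R^q).\tag{5.1}$$
This is the ordinary Goh condition for the opponent. It follows from Lemma 1 for $G$, applied to fast small loops of both orientations.

The quantity $D_{v_*(t)}(B(t)w)$ is comparable with $\min_a\oint|w-a|$, uniformly in $t$. The latter bounds the area of a fitting loop up to a constant. For $t'$ near $t$ we have $U-u_*(t')\subset(1+\varepsilon)(U-u_*(t))$, and likewise for $V$. It follows that $\lambda$ is finite and continuous. In proving (a) we may therefore assume that $\lambda<1$ on $[0,1]$.

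It is useful to allow jumps at the two ends. For $\theta=(\alpha_0,\delta u,\alpha_1)\in\Theta=R^p\times L^2\times R^p$ put
$$\mathcal J(\theta,v)=h\big(e^{F\alpha_1}x(1)\big),$$
where $x$ has the inputs $u_*+\delta u,\ v$ and starts at $e^{F\alpha_0}x_0$.

**LEMMA 3.** *Let $\delta u_n\to0$ and $r_n\to0$ uniformly, with $r_n$ uniformly Lipschitz, and let $v_n\to v_*$ weakly. Put $\theta_n=(-r_n(0),\delta u_n,r_n(1))$. Then*
$$J(u_*+\delta u_n+\dot r_n,v_n)=\mathcal J(\theta_n,v_n)+\int_0^1\Big(\tfrac12A(r_n,\dot r_n)+Br_n\cdot(v_n-v_*)\Big)dt+o(\|r_n\|_1).$$

*Proof.* Apply Lemma 1 with $a=r_n$ along the trajectory defining $\mathcal J(\theta_n,v_n)$. Take the gradient of $h\circ e^{Fr_n(1)}$ as terminal covector. By (2.2), this trajectory and its adjoint converge uniformly to those of $(u_*,v_*)$. By (2.3) and $s\equiv0$, its switching function satisfies
$$-\dot s_n\cdot r_n=Br_n\cdot(v_n-v_*)+o(1)|r_n|.$$
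The remaining errors are $O(\|r_n\|_2^2)=o(\|r_n\|_1)$. ∎

The next lemma splits an arbitrary variation into a slow part $e_n$ and a fast part $r_n$. It also produces the opponent's response $\dot b_n$.

**LEMMA 4.** *Fix $\kappa>0$. Let $u_n\ne u_*$ be controls such that $a_n(t)=\int_0^t(u_n-u_*)$ tends uniformly to zero. There are Lipschitz functions $e_n,r_n,c_n,b_n$ such that*
$$a_n=e_n+r_n,\qquad c_n(t)\perp\operatorname{range}B(t),\qquad b_n(0)=b_n(1)=0,\qquad v_*+\dot b_n\in V,$$
$$\frac d{dt}(Be_n+c_n)=-\kappa b_n,\qquad (Br_n-c_n)\cdot\dot b_n=H_t(Br_n-c_n).\tag{5.2}$$
*Put $\rho_n^2=\|r_n\|_1+\|c_n\|_1+\|b_n\|_2^2$. Then $0<\rho_n\to0$, the functions $b_n,\dot e_n,\dot c_n$ tend uniformly to zero, and*
$$\|a_n\|_\infty+\|r_n\|_\infty+\|e_n\|_{H^1}+\|c_n\|_{H^1}=O(\rho_n),\qquad\|c_n\|_\infty=o(\rho_n).$$

*Proof.* We omit the index $n$. Let $y\in H^1([0,1];R^q)$ minimize the convex coercive functional
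$$\int_0^1H_t(Ba-y)\,dt+\frac1{2\kappa}\|\dot y\|_2^2.$$
There is a measurable selection $z(t)\in\partial H_t(Ba-y)\subset V-v_*(t)$ such that
$$\kappa\int z\cdot\varphi=\int\dot y\cdot\dot\varphi\quad\text{for all }\varphi\in H^1.$$
Hence $b(t)=\int_0^tz$ satisfies $b(1)=0$ and $\dot y=-\kappa b$. Decompose $y=Be+c$ orthogonally and put $r=a-e$. This gives (5.2).

The quantity $H_t(Br-c)$ is comparable with $|r|+|c|$. Comparison with $y=0$ therefore gives $\rho^2\le C\|a\|_1\to0$. If $\rho=0$, then $Ba$ is constant and zero at $t=0$. This is impossible since $u\ne u_*$.

We use the elementary inequality
$$\|\varphi\|_\infty\le C\big(\|\dot\varphi\|_\infty^{1/2}\|\varphi\|_1^{1/2}+\|\varphi\|_1\big).$$
It gives $\|b\|_\infty\to0$. Since also $\|y\|_1\to0$, the functions $y,e,c$ tend to zero in $W^{1,\infty}$. The same inequality now gives $\|r\|_\infty=O(\rho)$ and $\|c\|_\infty=o(\rho)$. As $e(0)=-r(0)$, we have $y(0)=O(\rho)$. Thus $\|y\|_{H^1}=O(\rho)$, and the remaining bounds follow. ∎

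For these functions put
$$\mathcal L_n=\int_0^1\Big(\tfrac12A(r_n,\dot r_n)+H_t(Br_n-c_n)\Big)dt,\qquad\theta_n=(-r_n(0),\dot e_n,r_n(1)).$$
By (5.2),
$$\int_0^1\Big(\tfrac12A(r_n,\dot r_n)+Br_n\cdot\dot b_n\Big)dt=\mathcal L_n-\int_0^1\dot c_n\cdot b_n\,dt.\tag{5.3}$$

For $i=0,1$ define the *boundary costs*
$$\beta_i(\alpha)=\inf\int\Big(\tfrac12A(i)(w,\dot w)+H_i(B(i)w)\Big)d\tau.\tag{5.4}$$
The infimum is over paths of any finite duration with $\dot w\in U-u_*(i)$. They go from $-\alpha$ to $0$ when $i=0$, and from $0$ to $\alpha$ when $i=1$.

A dilation of both space and time preserves velocities and multiplies such integrals by the square of its ratio. So the period of a loop is immaterial, and $\beta_i$ is positively homogeneous of degree two. If $\lambda(i)\le1$, closing a path by a segment shows that $\beta_i$ is finite. Appending a segment then gives
$$|\beta_i(\alpha)-\beta_i(\alpha')|\le C(|\alpha|+|\alpha'|)\,|\alpha-\alpha'|.$$

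**LEMMA 5.** *If $\lambda<1$ on $[0,1]$, there are $\eta,C>0$ such that*
$$\mathcal L_n\ge\eta\big(\|r_n\|_1+\|c_n\|_1\big)-C\big(|r_n(0)|^2+|r_n(1)|^2\big)+o(\rho_n^2),\tag{5.5}$$
$$\mathcal L_n\ge\beta_0(-r_n(0))+\beta_1(r_n(1))+o(\rho_n^2).\tag{5.6}$$

*Proof.* Let $w$ be a closed path with velocities in $U-u_*(t)$, and let $c\perp\operatorname{range}B(t)$ be constant. Then
$$\oint\Big(\tfrac12A(t)(w,\dot w)+H_t(B(t)w-c)\Big)\ge(1-\lambda(t))\oint H_t(B(t)w-c)\ge\eta\oint(|w|+|c|).\tag{5.7}$$
We cut $r_n$ into pieces which are almost closed and on which $c_n$ is almost constant.

Omit $n$, fix a large $N$, and put $z=|r|+|c|+\rho^3$. Starting from $0$, construct consecutive intervals $\Delta_j$. Each ends at the first later time at which
$$|\Delta_j|^2=N\int_{\Delta_j}z,$$
or at $1$ if there is no such time. All except the last have length at least $N\rho^3$, so there are finitely many. For the last interval the equality is replaced by $\le$. Thus $\sum|\Delta_j|^2\le CN\rho^2$.

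In each interval except the last choose a minimum point $t_j$ of $z$. Then $z(t_j)\le|\Delta_j|/N$, and so
$$\sum_jz(t_j)^2\le C\rho^2/N.\tag{5.8}$$
The points $t_j$ cut $[0,1]$ into pieces, each contained in two consecutive intervals. The sum of their squared lengths is at most $CN\rho^2$.

On each piece freeze $A,B,H_t$ and $c$ at its left end. On the last piece use the point $1$ instead. The total error is at most
$$o(1)\int z+CN\rho^2\|\dot c\|_\infty=o(\rho^2).$$
On the first and last pieces replace $c$ by $0$. This costs $O(\sqrt N\rho\,\|c\|_\infty)=o(\rho^2)$.

Since $u_*+\dot r=u-\dot e$ and $\dot e\to0$ uniformly, slowing each piece by a factor $1+o(1)$ puts its velocities in the frozen set $U-u_*(t)$. The total error is again $o(\rho^2)$. Finally join the points $r(t_j)$ to the origin by segments, traversed at a fixed small speed. By (5.8), their total cost is $O(\rho^2/N)$.

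The middle pieces are now closed, so (5.7) applies to them. The two end pieces are admissible in (5.4). Letting $n\to\infty$ and then $N\to\infty$ proves (5.6). For (5.5), close the end pieces as well, at a cost $O(|r(0)|^2+|r(1)|^2)$, and apply (5.7) to all pieces. ∎

*Proof of Theorem 2* (a). Suppose that there are controls $u_n$, equal to $u_*$ for $|t-t_0|>1/n$, with
$$I(u_n)<J_*+\|a_n\|_\infty^2/n.\tag{5.9}$$
Apply Lemma 4, with $\kappa$ to be chosen below. Along a subsequence $e_n/\rho_n$ converges uniformly to a continuous function $\bar e$. Since $\|r_n\|_1\le\rho_n^2$, also $a_n/\rho_n\to\bar e$ in $L^1$.

Now $a_n$ vanishes to the left of $t_0-1/n$ and is constant to the right of $t_0+1/n$. Continuity of $\bar e$ forces $\bar e=0$ and $a_n(1)=o(\rho_n)$. Thus
$$\|e_n\|_\infty+|r_n(0)|+|r_n(1)|=o(\rho_n).\tag{5.10}$$
By (2.2), for $0\le\tau\le1$ the trajectory and adjoint of $\mathcal J(\tau\theta_n,v_*)$ differ from the reference pair by $o(\rho_n)$, uniformly. So their switching function $\tilde s$ is $o(\rho_n)$. Since
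$$\frac d{d\tau}\mathcal J(\tau\theta_n,v_*)=-\tilde s(0)\cdot r_n(0)+\int\tilde s\cdot\dot e_n+\tilde s(1)\cdot r_n(1),$$
we get $\mathcal J(\theta_n,v_*)=J_*+o(\rho_n^2)$.

Let $v_n=v_*+\dot b_n$, and apply Lemma 1 for $G$ along the trajectory of $\mathcal J(\theta_n,v_*)$. On it, the derivative of $G^T\psi$ is $B\dot e_n+o(\rho_n)$. By (5.1), the Goh form of $G$ is $o(\rho_n)$. Hence
$$\mathcal J(\theta_n,v_n)-J_*\ge-\int B\dot e_n\cdot b_n-C_0\|b_n\|_2^2+o(\rho_n^2).$$
The constant $C_0$ does not depend on $\kappa$, because $\|\dot e_n\|_\infty\le1$ for large $n$. Take $\kappa=C_0+1$. By (5.2) and (5.10), the right side equals
$$\|b_n\|_2^2+\int\dot c_n\cdot b_n+o(\rho_n^2).$$
Lemma 3, together with (5.3), (5.5) and (5.10), now gives
$$I(u_n)-J_*\ge J(u_n,v_n)-J_*\ge\min(1,\eta)\rho_n^2+o(\rho_n^2).$$
This contradicts (5.9), since $\|a_n\|_\infty=O(\rho_n)$. ∎

## 6. Second order conditions on the whole interval

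Assume (S), and suppose that the columns of $G$ commute near the trajectory of $(u_*,v_*)$. Commutation holds whenever $q=1$ or $G$ is constant.

For $v=v_*+\dot b$ with $b(0)=0$ and $\|b\|_\infty$ small, substitute $x=e^{Gb}y$. The derivative of $b$ disappears:
$$\dot y=(e^{Gb})^*\big(f+F(u_*+\delta u)+Gv_*\big)(y),\qquad \mathcal J(\theta,v)=h\big(e^{F\alpha_1}e^{Gb(1)}y(1)\big).$$
The star denotes the pullback of a vector field. Regard $b$ as an input and $b(1)$ as a separate parameter, and put $[b]^2=\|b\|_2^2+|b(1)|^2$. The usual second order expansion for a smooth system gives
$$\mathcal J(\theta,v_*+\dot b)=J_*+\tfrac12Q(\theta,b,b(1))+o\big(\|\theta\|^2+[b]^2\big)\tag{6.1}$$
as $|\alpha_0|+|\alpha_1|+\|\delta u\|_\infty+\|b\|_\infty\to0$. There is no linear term, because $F^T\psi=0$ and $G^T\psi=0$.

The second variation $Q$ is a bounded quadratic form on $\Theta\times L^2\times R^q$. Those of its terms which contain the linearized state or a finite-dimensional variable are weakly sequentially continuous. Since $\psi\cdot[Gb,F\delta u]=-B\delta u\cdot b$, we can write
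$$\tfrac12Q=Q_0-\int_0^1B\delta u\cdot b\,dt+\tfrac12\int_0^1R(t)b\cdot b\,dt,\tag{6.2}$$
where $Q_0$ is weakly sequentially continuous and $R$ is bounded. Define
$$\Omega(\theta)=\tfrac12\sup_{b\in L^2,\ b^1\in R^q}Q(\theta,b,b^1)+\beta_0(\alpha_0)+\beta_1(\alpha_1).$$
We call $v_*$ *nondegenerate* if $Q(0,\cdot,\cdot)$ is uniformly negative definite on $L^2\times R^q$.

**THEOREM 3.** *Assume (A₁), (A₂) and (S). Let $h$ be smooth and let the columns of $G$ commute near the reference trajectory.*

(a) *If $\lambda<1$ on $[0,1]$ and $\Omega(\theta)>0$ for all $\theta\ne0$, there is $\gamma>0$ such that*
$$I(u)\ge I(u_*)+\gamma\|u-u_*\|_w^2$$
*for all controls with $\|u-u_*\|_w$ small enough.*

(b) *If $u_*$ is a local minmax control, $M=\{v_*\}$ and $v_*$ is nondegenerate, then $\lambda\le1$ on $[0,1]$ and $\Omega(\theta)\ge0$ for all $\theta$.*

*Proof.* (a) Otherwise there are controls with $a_n\to0$ uniformly which satisfy (5.9). Apply Lemma 4 with $\kappa=1+\|R\|_\infty$. Along a subsequence:

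* $\theta_n/\rho_n\to\bar\theta=(\bar\alpha_0,\delta\bar u,\bar\alpha_1)$ and $b_n/\rho_n\to\bar b$ weakly;
* $e_n/\rho_n\to\bar e$ uniformly, where $\bar e(t)=\bar\alpha_0+\int_0^t\delta\bar u$;
* $\mathcal L_n/\rho_n^2\to\mathcal L$ and $\|b_n'\|_2^2\to d$, where $b_n'=b_n/\rho_n-\bar b$.

By Lemma 4, $\dot c_n/\rho_n\to0$ weakly. So (5.2) gives $\frac d{dt}(B\bar e)=-\kappa\bar b$ and
$$B(\dot e_n/\rho_n-\delta\bar u)=-\kappa b_n'-\dot c_n/\rho_n+o(1)\quad\text{in }L^2.\tag{6.3}$$

Fix $g\in C^1([0,1];R^q)$ with $g(0)=0$. For a sufficiently large constant $C$ and all large $n$,
$$v_n=v_*+(1-C\rho_n)\dot b_n+\rho_n\dot g$$
is a disturbance, being a convex combination of $v_*+\dot b_n$ and $v_*+\dot g/C$. Lemma 3 and (5.3) give
$$J(u_n,v_n)=\mathcal J(\theta_n,v_n)+\mathcal L_n-\int\dot c_n\cdot b_n+o(\rho_n^2).$$
From (6.1)–(6.3) we obtain
$$\frac{\mathcal J(\theta_n,v_n)-J_*}{\rho_n^2}=\tfrac12Q(\bar\theta,\bar b+g,g(1))+\kappa\|b_n'\|_2^2+\tfrac12\int Rb_n'\cdot b_n'+\frac1{\rho_n}\int\dot c_n\cdot b_n'+o(1).$$
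When these two formulas are combined, the terms containing $\dot c_n$ cancel in the limit. Hence (5.9) implies
$$0\ge\tfrac12Q(\bar\theta,\bar b+g,g(1))+d+\mathcal L.$$
The pairs $(\bar b+g,g(1))$ are dense in $L^2\times R^q$, so
$$0\ge\tfrac12\sup Q(\bar\theta,\cdot,\cdot)+d+\mathcal L.\tag{6.4}$$
By (5.6), the right side is at least $\Omega(\bar\theta)$. Therefore $\bar\theta=0$, and then $\bar e=0$ and $\bar b=0$. Now (5.5) gives $d+\mathcal L\ge\min(1,\eta)$. Since $\sup Q(0,\cdot,\cdot)\ge0$, this contradicts (6.4).

(b) Theorem 2(b) and continuity give $\lambda\le1$. By nondegeneracy, $\sup Q(\theta,\cdot,\cdot)$ is a continuous quadratic form in $\theta$. So it suffices to consider $\theta$ with bounded $\delta u$.

Take paths $w_0,w_1$ admissible in (5.4) for $\alpha_0,\alpha_1$. Let $\tau_0,\tau_1$ be their durations and $\ell_0,\ell_1$ their costs. After an arbitrarily slight slowing, their velocities lie in compact subsets of the interiors of $U-u_*(0)$ and $U-u_*(1)$. Put
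$$r_\varepsilon(t)=\begin{cases}\varepsilon w_0(t/\varepsilon),&t\le\varepsilon\tau_0,\\ \varepsilon w_1(\tau_1+(t-1)/\varepsilon),&t\ge1-\varepsilon\tau_1,\\0,&\text{otherwise.}\end{cases}$$
For small $\varepsilon>0$ the function $u_\varepsilon=u_*+\varepsilon\delta u+\dot r_\varepsilon$ is a control, and $\|u_\varepsilon-u_*\|_w=O(\varepsilon)$.

Let $v_*+\dot b_\varepsilon$, with $b_\varepsilon(0)=0$, be a worst case for $u_\varepsilon$. Since $M=\{v_*\}$, we have $\|b_\varepsilon\|_\infty\to0$. Using Lemma 3, formula (6.1) and $Br_\varepsilon\cdot\dot b_\varepsilon\le H_t(Br_\varepsilon)$, we get
$$0\le I(u_\varepsilon)-J_*\le\tfrac12Q(\varepsilon\theta,b_\varepsilon,b_\varepsilon(1))+\varepsilon^2(\ell_0+\ell_1)+o\big(\varepsilon^2+[b_\varepsilon]^2\big).$$
Nondegeneracy now gives $[b_\varepsilon]=O(\varepsilon)$. Divide by $\varepsilon^2$, let $\varepsilon\to0$, and take the infimum over the two paths. ∎

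Theorems 2 and 3 do not cover arcs on which the mixed brackets have a kernel, and Theorem 3 does not cover junctions with bang arcs. Theorem 1 applies in both situations.

## 7. Examples

The first example shows that Goh's condition fails and that the constant in (3.3) is exact. Let $U=V$ be the unit disc in $R^2$, let $0<\mu_1,\mu_2\le1$, and let $\nu\in R$. Starting from the origin, consider
$$\dot a=u,\qquad\dot b=v,\qquad\dot z=\tfrac\nu2(a_1u_2-a_2u_1)+\mu_1a_1v_1+\mu_2a_2v_2+|a|^2-\tfrac12|b|^2,$$
with $h=z+|a|^2-\frac12|b|^2$. For $u_*=0$ the only worst case is $v_*=0$, and $I(0)=0$. We have
$$A(a,a')=\nu(a_1a_2'-a_2a_1'),\qquad B=\operatorname{diag}(\mu_1,\mu_2).$$
Goh's condition would require $\nu=0$. In fact, *$u_*=0$ is a minmax control if and only if $|\nu|\le\mu_1+\mu_2$.*

For necessity, traverse an ellipse $\mu_1w_1^2+\mu_2w_2^2=\text{const}$ of length one at unit speed. If $\Sigma$ is its area, the divergence theorem gives $\oint|Bw|=(\mu_1+\mu_2)\Sigma$. For a suitable orientation,
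$$\Gamma(t,w)\le(\mu_1+\mu_2-|\nu|)\Sigma,$$
and Theorem 1 applies.

For sufficiency, put $\vartheta=\nu/(\mu_1+\mu_2)$ and answer any control by $v=\vartheta(-u_2,u_1)$. The area terms cancel, leaving $\frac12\vartheta(\mu_2-\mu_1)a_1(1)a_2(1)$. Since $|b|\le|a|$, we get
$$I(u)\ge\tfrac12\|a\|_2^2+\tfrac14|a(1)|^2.$$

The second example shows that Kelley's condition fails and that the boundary costs cannot be omitted. Let $U=V=[-1,1]$. Starting from the origin, consider
$$\dot a=u,\qquad\dot b=v,\qquad\dot z=av-\tfrac\nu2a^2-\tfrac12b^2,\qquad h=z-\tfrac12b^2.$$
For $u_*=0$ the only worst case is $v_*=0$, and it is nondegenerate. Here $B=1$, $\lambda=0$ and $\beta_i(\alpha)=\alpha^2/2$. With $a(t)=\alpha_0+\int_0^t\delta u$ we have
$$\tfrac12Q=a(1)b^1-\tfrac12(b^1)^2-\int_0^1\Big(\dot ab+\tfrac12b^2+\tfrac\nu2a^2\Big)dt.$$
Maximizing over $b$ and $b^1$ gives
$$2\Omega(\theta)=\int_0^1(\dot a^2-\nu a^2)\,dt+a(0)^2+a(1)^2+\alpha_1^2.$$
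The first eigenvalue of the associated Robin problem is the least positive root $\nu_0\approx1.707$ of $\sqrt\nu\tan(\sqrt\nu/2)=1$. By Theorem 3, *$u_*=0$ is a strict local minmax control for $\nu<\nu_0$, and is not a local minmax control for $\nu>\nu_0$.*

Kelley's condition would require $\nu\le0$. On the other hand, the second variation without jumps, that is, with $\alpha_0=\alpha_1=0$, stays positive definite up to the least positive root $\nu_1\approx4.116$ of $\tan\sqrt\nu=-\sqrt\nu$. For $\nu_0<\nu<\nu_1$ it therefore fails to detect that the control is not optimal.
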